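\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Bern}{Bern}
\DeclareMathOperator{\KL}{KL}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\eDP}{\varepsilon_{\mathrm{DP}}}
\newcommand{\eBR}{\varepsilon_{\mathrm{BR}}}

\title{Extremal Privacy Budgets\\ under Composition and Group Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
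Zero-concentrated differential privacy (zCDP) and Gaussian differential privacy (GDP) obey the same accounting rules: post-processing is free, budgets add under composition, and budgets grow quadratically with the size of a group. We ask what else obeys these rules. Once the unit of budget is fixed, we prove that zCDP is the pointwise smallest solution. Among the solutions that are also exact on the Gaussian mechanism, GDP is the largest, and it is the only one determined by hypothesis tests. We then find the smallest solution for which the composition rule is an identity. It is a new quantity: whereas zCDP is the supremum of $D_\eta/\eta$ over the R\'enyi orders $\eta>1$, this budget is the symmetrized integral of $D_\eta/\eta$ against $d\eta/\sqrt{\eta(\eta-1)}$. It follows that exact additivity costs a factor of $\log(1/t)+O(1)$ on randomized response with parameter $t\to0$, and makes the cost of the Gaussian mechanism infinite. Both extremal problems are solved for every group rule $k^p$ with $p\ge1$. Exact additivity is compatible with the Gaussian mechanism if and only if $p>2$, and at $p=1$ it characterizes bounded range.
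\end{abstract}

\noindent\textbf{Keywords:} privacy axioms, R\'enyi divergence, additive divergence, bounded-range mechanism, group privacy.

\section{Introduction}\label{sec:intro}

A differential privacy (DP) framework attaches a cost to a mechanism by comparing its output distributions on neighboring datasets \cite{dwork2006}. In practice this cost is seldom computed from the definition. The analyst looks up the costs of a few basic mechanisms and combines them using three rules, for post-processing, composition, and groups of individuals.

Zero-concentrated DP (zCDP) \cite{bun2016} is defined through R\'enyi divergences, and Gaussian DP (GDP) \cite{dong2022} through hypothesis tests. Yet their rules are identical when written for the budgets $\rho$ and $\mu^2/2$. Each budget is summed under composition and multiplied by $k^2$ for groups of size $k$. Chen, Pandey, and Awan \cite{chen2026} recently found the sharp conversion from zCDP to GDP, which gives $\rho\le\mu^2/2\le4\rho$ for every mechanism. They also studied bounded range and logistic DP, whose group rule is linear in $k$.

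This raises the question of how much of a framework is determined by its rules. Could a definition more permissive than zCDP have the same rules? Could some definition keep the quadratic group rule while making the composition rule an identity, which it is not for either zCDP or GDP? We answer both questions by finding the extremal solutions explicitly.

\subsection{Our results}

A \emph{$p$-budget} is a symmetric cost $b(P,Q)$ that does not increase under post-processing, is subadditive over independent releases, and whose $p$th root satisfies the triangle inequality. The last condition is the group rule $k^p$. These conditions survive multiplication of $b$ by a constant, so a unit is needed. We say that $b$ has \emph{scale one} if raising the probability of an event from $e^{-L}$ to $1/2$ costs $(1+o(1))L$ as $L\to\infty$. Pure DP, bounded range, logistic DP, zCDP, and GDP all have scale one. We assume no continuity, convexity, or functional form.

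\paragraph{zCDP is the weakest framework with its rules.}
Every $2$-budget of scale one satisfies $b\ge\rho$ on every pair of distributions (Theorem~\ref{thm:minimal}). Thus one asymptotic constant, together with the rules, forces the zCDP inequality at every R\'enyi order. We identify the smallest $p$-budget for all $p\ge1$. At $p=1$ it is pure DP.

\paragraph{GDP is the only one determined by tests.}
If $b$ also charges the Gaussian mechanism its usual cost, then
\[
\rho\le b\le\mu^2/2 .
\]
The conversion of \cite{chen2026} therefore holds between any two such frameworks. Moreover, GDP is the only one among them in which every violation is witnessed by the error probabilities of a single test (Theorem~\ref{thm:gdp}).

\paragraph{The smallest exactly additive budget.}
Call a budget \emph{additive} if the cost of independent releases equals the sum of their costs. We prove that
\begin{equation}\label{eq:E2}
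E_2(P,Q)=\int_1^\infty\frac{D_\eta(P\|Q)+D_\eta(Q\|P)}{2\eta}\,\frac{d\eta}{\sqrt{\eta(\eta-1)}}
\end{equation}
is an additive $2$-budget of scale one, and that it is the smallest one (Theorem~\ref{thm:additive}). In particular, $\sqrt{E_2}$ satisfies the triangle inequality. This is the equality case of a necessary and sufficient condition for a mixture of R\'enyi divergences of orders above one to obey a given group rule (Theorem~\ref{thm:mixtures}).

\paragraph{The price of additivity.}
The smallest additive $p$-budget $E_p$ is explicit for every $p\ge1$. It is finite on the Gaussian mechanism exactly when $p>2$. At the threshold $p=2$, it exceeds the zCDP budget of randomized response by a logarithmic factor (Corollary~\ref{cor:price}). At $p=1$, bounded range is the only additive budget of scale one (Theorem~\ref{thm:br}).

\subsection{Related work}

The axiomatic study of privacy definitions goes back to Kifer and Lin \cite{kifer2010}. Su \cite{su2024} uses Blackwell's theorem to show that a definition respecting post-processing is a function of the trade-off curve. Blanc, Pires, and Pitassi \cite{blanc2025} prove that any privacy measure satisfying four axioms, including strong composition, is equivalent to approximate DP up to polynomial factors in sample complexity. Their setting is broader than ours, since their measures need not compare neighboring outputs, and their reduction modifies the algorithm. Our conclusions concern the same mechanism and have optimal constants. Soto \cite{soto2025} proposes a privacy definition based on one particular metric, the Rao distance.

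The closest mathematical result is due to Mu, Pomatto, Strack, and Tamuz \cite{mu2021}, who show that additive divergences satisfying data processing are mixtures of R\'enyi divergences on bounded pairs. We use their theorem and determine what a group rule adds to it. Gour and Tomamichel \cite{gour2021} place all normalized additive monotone divergences between the R\'enyi divergences of orders $0$ and $\infty$. The bounded-range parameter \cite{durfee2019} is Hilbert's projective metric, which Kohlberg and Pratt \cite{kohlberg1982} characterized in a different way, through contraction under positive linear maps.

Several of our tools are classical: the method of types \cite{cover2006}, the variational formula for R\'enyi divergence \cite{shayevitz2011,vanerven2014}, and the strong converse exponent of hypothesis testing \cite{han1989}. Triangle-like inequalities across R\'enyi orders appear in \cite{bun2016,mironov2017}. Balle, Cherubin, and Hayes \cite{balle2022} showed that zCDP limits the change in $\sqrt{\log(1/\Pr(A))}$ for every event $A$. Theorem~\ref{thm:minimal} can be read as a converse, in which the accounting rules turn an asymptotic form of that protection back into zCDP.

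\section{Privacy budgets and their scale}\label{sec:prelim}

All distributions are Borel probability measures on Polish spaces. Write $(P,Q)\succeq(P',Q')$ if some Markov kernel $K$ gives $P'=KP$ and $Q'=KQ$. A pair is \emph{bounded} if $P$ and $Q$ are mutually absolutely continuous and $\log(dP/dQ)$ is bounded. It is \emph{simple} if both distributions have full support on the same finite set. Let $\Phi$ be the standard normal CDF and let $\sigma(t)=(1+e^{-t})^{-1}$. Randomized response is the pair $\RR_t=(\Bern(\sigma(-t)),\Bern(\sigma(t)))$.

The R\'enyi divergence is $D_\eta(P\|Q)=\frac1{\eta-1}\log\int(dP)^\eta(dQ)^{1-\eta}$, with the usual extensions $D_1=\KL$ and $D_\infty=\sup_\eta D_\eta$. It is nondecreasing in $\eta$, additive over products, and nonincreasing under post-processing \cite{vanerven2014}. For $\eta\in(1,\infty]$ we write $\beta_\eta=\eta/(\eta-1)$, with $\beta_\infty=1$. We use the convention $0\cdot\infty=0$.

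\subsection{Accounting rules}

\begin{definition}[Budget]\label{def:budget}
Let $p\ge1$. A \emph{$p$-budget} is a symmetric function $b(P,Q)\in[0,\infty]$ that vanishes when $P=Q$, is finite for at least one pair with $P\ne Q$, and satisfies the following rules.
\begin{itemize}
\item[(R1)] \emph{Post-processing.} If $(P,Q)\succeq(P',Q')$, then $b(P',Q')\le b(P,Q)$.
\item[(R2)] \emph{Composition.} $b(P\times P',Q\times Q')\le b(P,Q)+b(P',Q')$.
\item[(R3)] \emph{Group privacy.} $b(P,S)^{1/p}\le b(P,Q)^{1/p}+b(Q,S)^{1/p}$.
\end{itemize}
It is \emph{additive} if (R2) always holds with equality.
\end{definition}

The cost of a mechanism $M$ is the supremum of $b(M(x),M(x'))$ over neighboring datasets. A smaller function $b$ admits more mechanisms at a given cost, so it defines a weaker framework. Rule (R3) allows the members of a group to have different guarantees. It implies the more familiar rule
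\begin{itemize}
\item[(R3$'$)] $b(P_0,P_k)\le k^p\max_{1\le i\le k}b(P_{i-1},P_i)$ for all $k\ge1$ and all $P_0,\dots,P_k$.
\end{itemize}

\begin{example}[Standard budgets]\label{ex:standard}
The zCDP and GDP parameters of a pair are
\[
\rho(P,Q)=\sup_{1<\eta<\infty}\frac{\max\{D_\eta(P\|Q),D_\eta(Q\|P)\}}{\eta},
\qquad
\mu(P,Q)=\sup_\phi\bigl|\Phi^{-1}(\EE_Q\phi)-\Phi^{-1}(\EE_P\phi)\bigr|,
\]
where $\phi$ ranges over randomized tests, and a test with $\EE_P\phi=\EE_Q\phi$ contributes zero. Both $\rho$ and $\mu^2/2$ are $2$-budgets \cite{bun2016,dong2022}. The pure DP and bounded-range parameters,
\[
\eDP(P,Q)=\max\{D_\infty(P\|Q),D_\infty(Q\|P)\},\qquad
\eBR(P,Q)=D_\infty(P\|Q)+D_\infty(Q\|P),
\]
are $1$-budgets. So is the logistic DP parameter, obtained by replacing $\Phi$ with $\sigma$ in the definition of $\mu$.
\end{example}

\subsection{The scale of a budget}

\begin{definition}[Scale]\label{def:scale}
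The \emph{scale} of $b$ is
\[
\kappa(b)=\limsup_{L\to\infty}\frac1L\,b\bigl(\Bern(1/2),\Bern(e^{-L})\bigr).
\]
\end{definition}

The scale is the asymptotic price, per nat, of turning a very unlikely guess into an even bet. Each budget in Example~\ref{ex:standard} has scale one. For GDP this is the relation $\Phi^{-1}(e^{-L})^2/2\sim L$.

\section{Extremal budgets and their properties}\label{sec:main}

We first treat all budgets and then the additive ones. Complete proofs are in the appendices.

\subsection{zCDP and GDP as extreme solutions}

For $1<\eta<\infty$, set $c_1(\eta)=1$ and $c_p(\eta)=\bigl(1-(1-1/\eta)^{1/(p-1)}\bigr)^{1-p}$ for $p>1$. Define
\begin{equation}\label{eq:Zp}
Z_p(P,Q)=\sup_{1<\eta<\infty}\frac{\max\{D_\eta(P\|Q),D_\eta(Q\|P)\}}{c_p(\eta)}.
\end{equation}
Then $Z_1=\eDP$, and $Z_2=\rho$ because $c_2(\eta)=\eta$.

\begin{theorem}[The smallest budget]\label{thm:minimal}
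For every $p\ge1$, $Z_p$ is a $p$-budget of scale one. Every $p$-budget $b$ has finite scale and satisfies
\[
b(P,Q)\ge\kappa(b)\,Z_p(P,Q)\qquad\text{for all }P,Q.
\]
The constant $\kappa(b)$ is optimal for each $b$, and the upper limit defining it is a limit. If (R3) is weakened to (R3$\,'$), the scale is still finite and $b\ge2^{-p}\kappa(b)Z_p$.
\end{theorem}

\begin{proof}[Proof sketch]
On simple pairs, $Z_p^{1/p}$ is the largest gap between $\KL(R\|P)^{1/p}$ and $\KL(R\|Q)^{1/p}$ over all $R$. Fix $R$, repeat the mechanism, and report whether the empirical distribution matches $R$. For every large $L$, this produces a Bernoulli pair that raises a probability $e^{-L}$ to $e^{-\theta^pL}$, where $\theta<1$ does not depend on $L$. Group privacy joins a geometric sequence of these pairs into one that raises $e^{-L}$ to $1/2$. Comparing its cost with $\kappa(b)L$ gives the bound (Appendix~\ref{app:minimal}).
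\end{proof}

The theorem is informative when the scale is positive. This fails only if the composition rule overstates the cost of every repeated pure DP mechanism by an unbounded factor.

\begin{proposition}[Positive scale]\label{prop:positive}
A $p$-budget has $\kappa(b)=0$ if and only if $b(P^n,Q^n)=o(n)$ for every bounded pair. In particular, an additive $p$-budget has positive scale unless it vanishes on all bounded pairs. The same holds under (R3$\,'$).
\end{proposition}

Call a $2$-budget \emph{calibrated} if it has scale one and $b(N(0,1),N(s,1))=s^2/2$ for all $s\ge0$. Let $\mu_{\mathrm{zCDP}}(r)=2\Phi^{-1}(\sigma(t))$, where $t\ge0$ solves $r=t\tanh(t/2)$. Chen, Pandey, and Awan \cite{chen2026} prove that $\rho(P,Q)\le r$ implies $\mu(P,Q)\le\mu_{\mathrm{zCDP}}(r)\le\sqrt{8r}$, and that $\RR_t$ attains the first inequality.

\begin{corollary}[Universal conversion]\label{cor:sandwich}
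Every calibrated $2$-budget satisfies $\rho\le b\le\mu^2/2$. If $b$ and $b'$ are calibrated $2$-budgets and $b(P,Q)\le r$, then $b'(P,Q)\le\mu_{\mathrm{zCDP}}(r)^2/2\le4r$. The first of these two bounds is attained for every $r$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:minimal}. By Blackwell's theorem in the form given in \cite{dong2022}, $\mu(P,Q)\le s$ holds exactly when $(N(0,1),N(s,1))\succeq(P,Q)$, so (R1) gives the upper bound. The conversion now follows from \cite{chen2026}. Equality holds for $b=\rho$, $b'=\mu^2/2$, and randomized response.
\end{proof}

There are many calibrated budgets between the two extremes, such as their convex combinations. An auditor might ask for one in which every violation is visible in the size and power of some test.

\begin{theorem}[Characterization of GDP]\label{thm:gdp}
The only calibrated $2$-budget satisfying
\begin{equation}\label{eq:test-based}
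b(P,Q)=\sup_\phi\,b\bigl(\Bern(\EE_P\phi),\Bern(\EE_Q\phi)\bigr)\qquad\text{for all }P,Q
\end{equation}
is $\mu^2/2$.
\end{theorem}

\begin{proof}[Proof sketch]
Suppose some Bernoulli pair costs less than its GDP budget. We can then spread the likelihood ratio of a Gaussian pair on an interval without making any test cost more than the Gaussian pair. This increases the KL divergence, which contradicts $b\ge\rho$ (Appendix~\ref{app:gdp}).
\end{proof}

\begin{remark}[Role of the hypotheses]
The squared Hellinger distance is a bounded $2$-budget, so the rules alone do not imply zCDP. Exactness on Gaussians cannot replace the scale either. Restricting the supremum defining $\rho$ to $\eta\ge\eta_0>1$ gives a $2$-budget, since the H\"older argument for group privacy in \cite{bun2016} only raises the order. This budget is exact on Gaussians but has scale $1/\eta_0$. Finally, R\'enyi DP of order $2$ satisfies (R1) and (R2) and has scale one. It tends to zero on the pairs $(\Bern(e^{-2n}),\Bern(e^{-3n}))$, on which $\rho\to\infty$, so a group rule is needed.
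\end{remark}

\subsection{The smallest additive budget}

R\'enyi divergences are additive, but the group rule at one order involves higher orders \cite{mironov2017}. A mixture of orders can nevertheless obey a group rule of its own. For a finite Borel measure $m$ on $(1,\infty]$, define
\[
b_m(P,Q)=\int\bigl[D_\eta(P\|Q)+D_\eta(Q\|P)\bigr]\,m(d\eta),
\qquad
H_m(A,B)=\int(A-\beta_\eta B)_+\,m(d\eta).
\]

\begin{theorem}[Group privacy for mixtures of R\'enyi divergences]\label{thm:mixtures}
The function $b_m$ is a $p$-budget if and only if
\begin{equation}\label{eq:criterion}
H_m(A,C)^{1/p}\le H_m(A,B)^{1/p}+H_m(B,C)^{1/p}\qquad\text{for all }A\ge B\ge C\ge0.
\end{equation}
In that case it is additive, and its scale is the total mass of $m$.
\end{theorem}

\begin{proof}[Proof sketch]
The pair $(\Bern(e^{-nB}),\Bern(e^{-nA}))$ costs $nH_m(A,B)+o(n)$, which gives necessity. For sufficiency, we encode an ordered pair by a concave function $g$ that bounds $\KL(R\|Q)$ in terms of $\KL(R\|P)$. The mixture becomes an integral of $H_m$ along the graph of $g$. Joining two pairs composes their functions, and Minkowski's inequality lifts \eqref{eq:criterion} to (R3) (Appendix~\ref{app:additive}).
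\end{proof}

We now choose $m$ to make \eqref{eq:criterion} an identity. Let $m_1$ be the unit mass at $\infty$. For $p>1$, let $m_p$ be the law of $1/(1-X^p)$, where $X$ has density $(p-1)(1-x)^{p-2}$ on $(0,1)$. Put $E_p=b_{m_p}$. Thus $E_1=\eBR$, and for $p>1$,
\begin{equation}\label{eq:Ep}
E_p(P,Q)=(p-1)\int_0^1\Bigl[D_{\frac1{1-x^p}}(P\|Q)+D_{\frac1{1-x^p}}(Q\|P)\Bigr](1-x)^{p-2}\,dx.
\end{equation}
At $p=2$, the substitution $x=\sqrt{1-1/\eta}$ turns this into \eqref{eq:E2}.

\begin{theorem}[The smallest additive budget]\label{thm:additive}
For every $p\ge1$, $E_p$ is an additive $p$-budget of scale one. Every additive $p$-budget $b$ satisfies
\[
b(P,Q)\ge\kappa(b)\,E_p(P,Q)\qquad\text{for all }P,Q.
\]
If (R3) is weakened to (R3$\,'$), then $b\ge2^{-p}\kappa(b)E_p$.
\end{theorem}

\begin{proof}[Proof sketch]
A calculation gives $H_{m_p}(A,B)=(A^{1/p}-B^{1/p})^p$, so Theorem~\ref{thm:mixtures} applies. By \cite{mu2021}, any additive budget is a mixture of R\'enyi divergences on bounded pairs. Theorem~\ref{thm:minimal}, applied to Bernoulli pairs, shows that the function $H$ of that mixture is at least $\kappa(b)H_{m_p}$. Integrating along the graph of $g$ extends the comparison to all pairs (Appendix~\ref{app:additive}).
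\end{proof}

\begin{corollary}[The price of additivity]\label{cor:price}
\leavevmode
\begin{enumerate}
\item There is an additive $p$-budget that is positive on $\RR_1$ and finite on $(N(0,1),N(1,1))$ if and only if $p>2$. This remains true with (R3$\,'$) in place of (R3).
\item As $t\downarrow0$, the minimum of $b(\RR_t)$ over additive $2$-budgets of scale one is
\[
E_2(\RR_t)=\frac{t^2}{2}\Bigl(\log\frac1t+O(1)\Bigr),
\]
whereas the minimum over all $2$-budgets of scale one is $\rho(\RR_t)=t^2/2+O(t^4)$.
\end{enumerate}
\end{corollary}

Thus the slack in the composition rules of zCDP and GDP cannot be removed by another choice of definition. Any framework that sees randomized response, admits the Gaussian mechanism, and has the quadratic group rule must have such slack. Symmetry is not the cause, because adding an asymmetric divergence to its reverse preserves (R1), (R3), and additivity. For pure DP mechanisms, on the other hand, additivity is inexpensive. The $E_2$ cost of $n$ runs of $\RR_t$ is of order $nt^2\log(1/t)$, while their bounded-range cost is $2nt$.

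For the linear group rule, the smallest additive budget is the only one.

\begin{theorem}[Characterization of bounded range]\label{thm:br}
The only additive $1$-budget of scale one is $\eBR$.
\end{theorem}

\begin{proof}[Proof sketch]
The lower bound on $H$ forces all the mass of the mixture on $[1,\infty]$ to sit at $\infty$. Subdividing a Bernoulli pair evenly in log-odds preserves the total bounded-range cost and makes the total contribution of the orders below one vanish. Hence (R3) excludes those orders (Appendix~\ref{app:additive}).
\end{proof}

\section{Discussion}\label{sec:discussion}

Four familiar definitions are singled out by their accounting rules. Pure DP and zCDP are the weakest frameworks with linear and quadratic group privacy. Bounded range is the only additive framework with linear group privacy, and GDP is the only calibrated framework determined by tests. The same rules produce $E_2$, which is to zCDP what bounded range is to pure DP.

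Our composition rule concerns independent releases, so the lower bounds also apply to every framework with an adaptive rule. The budgets $Z_p$ compose adaptively because R\'enyi DP does \cite{mironov2017}. For $E_p$ we claim only the non-adaptive identity. Already for $E_1$, adaptive and non-adaptive composition are known to differ \cite{dong2020}.

Two questions are left open. Theorem~\ref{thm:mixtures} covers mixtures of orders above one, and a list of all additive $p$-budgets for $p>1$ would also have to say which orders below one can be included. We also do not know the best constant under (R3$'$), where our argument loses a factor of $2^p$.

\appendix

\section{Preliminary lemmas}\label{app:prelim}

The representation of bounded pairs in part (ii) below is the pure DP case of a reduction in \cite{kairouz2015}.

\begin{lemma}[Bernoulli comparisons]\label{lem:coins}
\leavevmode
\begin{enumerate}
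\item[(i)] If $0\le u\le u'\le v'\le v\le1$, then $(\Bern(u),\Bern(v))\succeq(\Bern(u'),\Bern(v'))$.
\item[(ii)] If $\eDP(P,Q)\le t$ with $0<t<\infty$, then $\RR_t\succeq(P,Q)$.
\item[(iii)] If $b$ satisfies (R1) and (R2) and is finite on one pair of distinct distributions, then it is finite on all bounded pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $u<v$. Let $\lambda=(v'-u')/(v-u)\in[0,1]$ and $a=u'-\lambda u$. Then $a\ge0$ and $a+\lambda=v'+\lambda(1-v)\le1$. The kernel sending $y\in\{0,1\}$ to $\Bern(a+\lambda y)$ has the required effect.

(ii) Send $0$ to $(e^tP-Q)/(e^t-1)$ and $1$ to $(e^tQ-P)/(e^t-1)$. Both are probability measures, and this kernel maps $\RR_t$ to $(P,Q)$.

(iii) Let $b(P_0,Q_0)<\infty$ with $P_0\ne Q_0$, and fix $t>0$. By the law of large numbers, for some $n$ there is an event with probability at most $\sigma(-t)$ under $P_0^n$ and at least $\sigma(t)$ under $Q_0^n$. By (i), $b(\RR_t)\le nb(P_0,Q_0)$. Now apply (ii).
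\end{proof}

Call a kernel \emph{positive} if its output set is finite and all its transition probabilities are positive. It maps every pair to a simple pair.

\begin{lemma}[Reduction to simple pairs]\label{lem:approx}
Let $W$ be $Z_p$ or $b_m$. Then $W(P,Q)=\sup_KW(KP,KQ)$, where $K$ ranges over positive kernels.
\end{lemma}

\begin{proof}
Data processing gives one inequality. For the other, let $\nu=P+Q$ and $w=dP/d\nu\in[0,1]$. Let $\Pi_j$ be the map $\lfloor2^jw\rfloor$, and let $w_j$ be the $\nu$-average of $w$ on each level set of $\Pi_j$. Then $|w_j-w|\le2^{-j}$ almost everywhere, and for $1<\eta<\infty$,
\[
e^{(\eta-1)D_\eta(\Pi_jP\|\Pi_jQ)}=\int w_j^\eta(1-w_j)^{1-\eta}\,d\nu .
\]
The integrand is a continuous function of $w_j$ with values in $[0,\infty]$. Fatou's lemma gives $\liminf_jD_\eta(\Pi_jP\|\Pi_jQ)\ge D_\eta(P\|Q)$. This extends to $\eta=\infty$ by taking a supremum, and it also holds with $P$ and $Q$ exchanged. Hence $\liminf_jW(\Pi_jP,\Pi_jQ)\ge W(P,Q)$, by taking a supremum for $Z_p$ and by Fatou's lemma for $b_m$.

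Now fix $j$, and replace the output of $\Pi_j$ by a uniform element of $\{0,\dots,2^j\}$ with probability $\delta>0$. This is a positive kernel. On a finite set each $D_\eta$ is lower semicontinuous, so the same argument applies as $\delta\downarrow0$.
\end{proof}

We use Lemma~\ref{lem:approx} in two ways. First, (R3) for $W$ need only be checked on simple pairs, since one kernel can be applied to all three distributions. Second, if $b$ satisfies (R1) and $b\ge cW$ on simple pairs, then $b\ge cW$ on all pairs.

\begin{lemma}[Variational formulas]\label{lem:variational}
For a simple pair and $\eta\in(1,\infty]$,
\begin{align}
D_\eta(P\|Q)&=\max_R\bigl[\KL(R\|Q)-\beta_\eta\KL(R\|P)\bigr],\label{eq:renyi-var}\\
Z_p(P,Q)^{1/p}&=\max_R\bigl|\KL(R\|Q)^{1/p}-\KL(R\|P)^{1/p}\bigr|,\label{eq:Z-var}
\end{align}
where $R$ ranges over all distributions on the same set.
\end{lemma}

\begin{proof}
Formula \eqref{eq:renyi-var} is standard \cite{shayevitz2011,vanerven2014}. For finite $\eta$, let $R_\eta$ be proportional to $P^\eta Q^{1-\eta}$. The bracket then equals $D_\eta(P\|Q)-\KL(R\|R_\eta)/(\eta-1)$. For $\eta=\infty$, the bracket is $\EE_R\log(P/Q)$.

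For \eqref{eq:Z-var}, we use the identity
\[
\inf_{1<\eta<\infty}\bigl[\beta_\eta B+c_p(\eta)r\bigr]=(B^{1/p}+r^{1/p})^p\qquad(B,r\ge0).
\]
It is clear for $p=1$. For $p>1$, put $\lambda=\beta_\eta^{-1/(p-1)}$, which ranges over $(0,1)$. The bracket becomes $\lambda^{1-p}B+(1-\lambda)^{1-p}r$. This is at least the right side by convexity of $x^p$, with equality at $\lambda=B^{1/p}/(B^{1/p}+r^{1/p})$, or in the limit if $Br=0$.

By \eqref{eq:renyi-var} and this identity, $D_\eta(P\|Q)\le c_p(\eta)r$ holds for all finite $\eta>1$ if and only if $\KL(R\|Q)^{1/p}\le\KL(R\|P)^{1/p}+r^{1/p}$ for all $R$. Exchanging $P$ and $Q$ completes the proof.
\end{proof}

\section{Proof of the minimality of \texorpdfstring{$Z_p$}{Zp}}\label{app:minimal}

\begin{proof}[Proof of Theorem~\ref{thm:minimal}]
\textit{The budget $Z_p$.}
Rules (R1) and (R2) follow from the corresponding properties of $D_\eta$. Rule (R3) follows from \eqref{eq:Z-var} and Lemma~\ref{lem:approx}. Since $c_p\ge1$, we have $Z_p\le\eDP$. Taking $R$ to be the point mass at $1$ in \eqref{eq:Z-var} then gives, for large $L$,
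\begin{equation}\label{eq:Z-scale}
\bigl(L^{1/p}-(\log2)^{1/p}\bigr)^p\le Z_p\bigl(\Bern(1/2),\Bern(e^{-L})\bigr)\le L .
\end{equation}
So $Z_p$ is a $p$-budget of scale one.

\textit{One step.}
Let $b$ be a $p$-budget, possibly with (R3$'$) in place of (R3). For $L\ge L'\ge\log2$, write
\[
d(L,L')=b\bigl(\Bern(e^{-L}),\Bern(e^{-L'})\bigr)^{1/p},\qquad\psi(L)=d(L,\log2).
\]
By Lemma~\ref{lem:coins}, $\psi$ is finite and nondecreasing. Also $\kappa(b)^{1/p}=\limsup_L\psi(L)/L^{1/p}$.

Fix a simple pair, a distribution $R$, and numbers $A,B$ with
\[
\KL(R\|Q)>A>B>\KL(R\|P).
\]
Put $r=b(P,Q)^{1/p}<\infty$ and $\theta=(B/A)^{1/p}\in(0,1)$. We claim that there is $L_0\ge\theta^{-p}\log2$ such that
\begin{equation}\label{eq:one-step}
d(L,\theta^pL)\le r\,(L/A)^{1/p}\qquad\text{for all }L\ge L_0 .
\end{equation}
Choose empirical distributions $R_n$ of $n$ points with $R_n\to R$. Let $T_n$ be the set of sequences of length $n$ with empirical distribution $R_n$. If the underlying set has $N$ elements, the method of types \cite[Theorem~11.1.4]{cover2006} gives
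\[
Q^n(T_n)\le e^{-n\KL(R_n\|Q)},\qquad P^n(T_n)\ge(n+1)^{-N}e^{-n\KL(R_n\|P)} .
\]
Both divergences are continuous in their first argument. Hence $Q^n(T_n)\le e^{-(n+1)A}$ and $P^n(T_n)\ge e^{-nB}$ for large $n$. With $n=\lfloor L/A\rfloor$, this yields
\[
Q^n(T_n)\le e^{-L}\le e^{-\theta^pL}\le P^n(T_n).
\]
Lemma~\ref{lem:coins}(i), (R1), and (R2) now give $d(L,\theta^pL)^p\le b(P^n,Q^n)\le nr^p$, which proves \eqref{eq:one-step}.

\textit{Joining the steps under (R3).}
Apply \eqref{eq:one-step} at $L,\theta^pL,\theta^{2p}L,\dots$ until the sequence first falls below $L_0$. At that point it is still at least $\log2$. Therefore
\[
\psi(L)\le r(L/A)^{1/p}\sum_{j\ge0}\theta^j+\psi(L_0)=ML^{1/p}+\psi(L_0),
\qquad M:=\frac{r}{A^{1/p}-B^{1/p}} .
\]
It follows that $\kappa(b)^{1/p}\le M$, and in particular $\kappa(b)<\infty$. Letting $A\uparrow\KL(R\|Q)$ and $B\downarrow\KL(R\|P)$ gives
\[
\kappa(b)^{1/p}\bigl(\KL(R\|Q)^{1/p}-\KL(R\|P)^{1/p}\bigr)\le b(P,Q)^{1/p}.
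\]
This is trivial for the remaining $R$, where the left side is nonpositive. By symmetry and \eqref{eq:Z-var}, $b\ge\kappa(b)Z_p$ on simple pairs, and Lemma~\ref{lem:approx} extends this to all pairs.

If $b\ge cZ_p$, then \eqref{eq:Z-scale} gives $c\le\liminf_L\psi(L)^p/L\le\kappa(b)$. So $\kappa(b)$ is the best constant, and taking $c=\kappa(b)$ shows that the limit exists.

\textit{Joining the steps under (R3$\,'$).}
Let $k$ be the least positive integer with $\theta^k<1/2$. Then $k(1-\theta)\le1$. This is clear for $k=1$, and for $k\ge2$ it follows from $\theta^{k-1}\ge1/2\ge(1-1/k)^{k-1}$. For $L\ge L_1:=\theta^{-pk}L_0$, applying (R3$'$) to $k$ consecutive steps \eqref{eq:one-step} gives
\[
d(L,\theta^{pk}L)\le kr(L/A)^{1/p}\le ML^{1/p}.
\]
Put $G(L)=\psi(L)/L^{1/p}$. Applying (R3$'$) to the chain $L,\ \theta^{pk}L,\ \log2$ gives
\[
G(L)\le\max\bigl\{2M,\ 2\theta^kG(\theta^{pk}L)\bigr\}\qquad(L\ge L_1).
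\]
Since $2\theta^k<1$ and $G$ is bounded on $[L_0,L_1]$, iteration gives $\limsup_LG(L)\le2M$. We conclude as before, with $2M$ in place of $M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
If $\kappa(b)>0$ and $P\ne Q$, then $b(P^n,Q^n)\ge2^{-p}\kappa(b)\,nZ_p(P,Q)$ by Theorem~\ref{thm:minimal}, and this is not $o(n)$. Conversely, suppose $\kappa(b)=0$ and $\eDP(P,Q)\le t$ with $0<t<\infty$. Lemma~\ref{lem:coins}(ii) gives $\RR_{nt}\succeq(P^n,Q^n)$. Insert $\Bern(1/2)$ between the two distributions of $\RR_{nt}$. The two resulting pairs have the same cost, since they differ by a relabeling. By (R3$'$),
\[
b(P^n,Q^n)\le2^p\,b\bigl(\Bern(1/2),\Bern(\sigma(-nt))\bigr)=o(n).
\]
For an additive budget, $b(P^n,Q^n)=nb(P,Q)$, which gives the second assertion.
\end{proof}

\section{Proof of the characterization of GDP}\label{app:gdp}

\begin{proof}[Proof of Theorem~\ref{thm:gdp}]
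The budget $\mu^2/2$ satisfies \eqref{eq:test-based} by its definition. Let $b$ be a different calibrated $2$-budget satisfying \eqref{eq:test-based}. By Corollary~\ref{cor:sandwich}, there are a pair $(P,Q)$ and a number $s>0$ with $b(P,Q)\le s^2/2$ and $\mu(P,Q)>s$. Choose a test whose size $u$ and power $v$ satisfy $\Phi^{-1}(v)-\Phi^{-1}(u)>s$. Since $\rho(P,Q)\le b(P,Q)<\infty$, the two distributions are mutually absolutely continuous, so $0<u<v<1$. By (R1),
\begin{equation}\label{eq:cheap-coin}
b(\Bern(u),\Bern(v))\le s^2/2 .
\end{equation}

Let $P_*=N(0,1)$, and let $\Lambda(y)=e^{sy-s^2/2}$ be the density of $N(s,1)$ with respect to $P_*$. Put $y_0=s-\Phi^{-1}(v)$ and $y_1=-\Phi^{-1}(u)$, so that $y_0<y_1$. The event $\{Y>y_1\}$ has probability $u$ under $P_*$, and $\{Y>y_0\}$ has probability $v$ under $N(s,1)$. Define
\[
\Lambda_*(y)=
\begin{cases}
\Lambda(y_0),&y_0\le y<y_*,\\
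\Lambda(y_1),&y_*\le y\le y_1,\\
\Lambda(y),&\text{otherwise},
\end{cases}
\]
where $y_*\in(y_0,y_1)$ is chosen by continuity so that $\Lambda_*$ and $\Lambda$ have the same $P_*$-integral over $[y_0,y_1]$. Then $dQ_*=\Lambda_*\,dP_*$ defines a probability measure.

Consider the test $\{Y>\tau\}$ on $(P_*,Q_*)$, with $\tau\in[-\infty,\infty]$. If $\tau\notin[y_0,y_1]$, its size and power are the same as for $(N(0,1),N(s,1))$, so its Bernoulli pair costs at most $s^2/2$. If $\tau\in[y_0,y_1]$, then $u\le\text{size}\le\text{power}\le v$. The same bound then follows from \eqref{eq:cheap-coin} and Lemma~\ref{lem:coins}(i).

For an arbitrary test, we may assume that the power is at least the size, by passing to $1-\phi$. Since $\Lambda_*$ is nondecreasing, the Neyman--Pearson lemma shows that the threshold test of the same size has at least as much power. Lemma~\ref{lem:coins}(i) and \eqref{eq:test-based} therefore give $b(P_*,Q_*)\le s^2/2$.

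On the other hand, $x\log x$ lies strictly below its chord on $(\Lambda(y_0),\Lambda(y_1))$. On $[y_0,y_1]$, the function $\Lambda_*$ takes only the two endpoint values and has the same integral as $\Lambda$. Hence
\[
b(P_*,Q_*)\ge\rho(P_*,Q_*)\ge\KL(Q_*\|P_*)=\int\Lambda_*\log\Lambda_*\,dP_*>\int\Lambda\log\Lambda\,dP_*=\frac{s^2}2,
\]
a contradiction.
\end{proof}

\section{Proofs for additive budgets}\label{app:additive}

Throughout, $H_m$ is continuous and positively homogeneous of degree one on $\{A\ge B\ge0\}$.

\subsection{Bernoulli limits and an integral representation}

\begin{lemma}[Bernoulli limits]\label{lem:limits}
Let $\bar m$ be a finite Borel measure on $[1/2,\infty]$, and let $m$ be its restriction to $(1,\infty]$. Suppose that
\begin{equation}\label{eq:full-mixture}
b(P,Q)=\int_{[1/2,\infty]}\bigl[D_\eta(P\|Q)+D_\eta(Q\|P)\bigr]\,\bar m(d\eta)
\end{equation}
on bounded pairs. Then $\kappa(b)=\bar m((1,\infty])+\frac12\bar m(\{1\})$, and for $A\ge B>0$,
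\begin{equation}\label{eq:coin-limit}
\lim_{n\to\infty}\frac1n\,b\bigl(\Bern(e^{-nB}),\Bern(e^{-nA})\bigr)=H_m(A,B).
\end{equation}
\end{lemma}

\begin{proof}
Let $P_n=\Bern(e^{-nB})$ and $Q_n=\Bern(e^{-nA})$. For all $\eta$,
\[
D_\eta(Q_n\|P_n)\le-\log(1-e^{-nB})\to0,\qquad D_\eta(P_n\|Q_n)\le D_\infty(P_n\|Q_n)=n(A-B).
\]
For $\eta\le1$, we have $D_\eta(P_n\|Q_n)\le\KL(P_n\|Q_n)\le nAe^{-nB}\to0$. For $1<\eta<\infty$,
\[
e^{(\eta-1)D_\eta(P_n\|Q_n)}=e^{n(\eta-1)(A-\beta_\eta B)}+1+o(1),
\]
so $D_\eta(P_n\|Q_n)/n\to(A-\beta_\eta B)_+$. Dominated convergence gives \eqref{eq:coin-limit}.

For the scale, let $P=\Bern(1/2)$ and $Q=\Bern(e^{-L})$ with $L\ge\log2$. Then $D_\eta(Q\|P)\le\log2$ and $D_\eta(P\|Q)\le L$. For finite $\eta\ne1$,
\[
e^{(\eta-1)D_\eta(P\|Q)}=2^{-\eta}\bigl[e^{(\eta-1)L}+(1-e^{-L})^{1-\eta}\bigr],
\]
while $\KL(P\|Q)=L/2+O(1)$ and $D_\infty(P\|Q)=L-\log2$. So $D_\eta(P\|Q)/L$ tends to $0$, $1/2$, or $1$ according as $\eta<1$, $\eta=1$, or $\eta>1$. Dominated convergence applies again.
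\end{proof}

Let $\mathcal G$ be the set of continuous concave functions $g:[0,\infty)\to[0,\infty)$ whose right derivative satisfies $g'\ge1$. This set is closed under composition. For $g\in\mathcal G$, define
\begin{equation}\label{eq:I}
I_m(g)=H_m(g(0),0)+\int_0^\infty H_m(g'(x),1)\,dx .
\end{equation}
Since $g'$ is nonincreasing, $\sup_{x\ge0}[g(x)-\beta x]=g(0)+\int_0^\infty(g'(x)-\beta)_+\,dx$. Tonelli's theorem gives
\begin{equation}\label{eq:I-sup}
I_m(g)=\int\sup_{x\ge0}\,[g(x)-\beta_\eta x]\,m(d\eta).
\end{equation}

\begin{lemma}[Integral representation]\label{lem:representation}
For a simple pair, let
\[
g_{P,Q}(x)=\inf_{\eta\in(1,\infty]}\bigl[D_\eta(P\|Q)+\beta_\eta x\bigr].
\]
Then $g_{P,Q}\in\mathcal G$, and $\KL(R\|Q)\le g_{P,Q}(\KL(R\|P))$ for every $R$. Moreover, for every finite measure $m$ on $(1,\infty]$,
\[
\int D_\eta(P\|Q)\,m(d\eta)=I_m(g_{P,Q}).
\]
\end{lemma}

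\begin{proof}
Write $g=g_{P,Q}$. It is an infimum of nonnegative affine functions with slopes at least one. Hence it is finite, concave, and upper semicontinuous, and $g(x)-x$ is nondecreasing. Monotonicity and upper semicontinuity give continuity at zero, so $g\in\mathcal G$.

The bound on $\KL(R\|Q)$ follows from \eqref{eq:renyi-var}. Substituting it back into \eqref{eq:renyi-var} gives $D_\eta(P\|Q)\le\sup_x[g(x)-\beta_\eta x]$. The reverse inequality holds by the definition of $g$. Now use \eqref{eq:I-sup}.
\end{proof}

\subsection{The criterion for group privacy}

\begin{proof}[Proof of Theorem~\ref{thm:mixtures}]
The function $b_m$ is symmetric, additive, and finite on bounded pairs, and it satisfies (R1). Its scale is given by Lemma~\ref{lem:limits}. If it satisfies (R3), then \eqref{eq:coin-limit} gives \eqref{eq:criterion} for $C>0$, and continuity extends this to $C=0$.

Conversely, assume \eqref{eq:criterion}. By Lemma~\ref{lem:approx}, it suffices to prove (R3) for $P,Q,S$ with full support on a finite set. Let $g=g_{P,Q}$ and $h=g_{Q,S}$. By Lemma~\ref{lem:representation}, $\KL(R\|S)\le h(g(\KL(R\|P)))$ for every $R$. Equations \eqref{eq:renyi-var} and \eqref{eq:I-sup} then give
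\begin{equation}\label{eq:compose}
\int D_\eta(P\|S)\,m(d\eta)\le I_m(h\circ g).
\end{equation}

Form a measure space as the disjoint union of a point of mass one, the interval $(0,g(0))$, and the interval $(0,\infty)$, with Lebesgue measure on both intervals. On these three parts, respectively, define
\[
(A,B,C)=
\begin{cases}
\bigl(h(0),\,0,\,0\bigr)&\text{at the point},\\
\bigl(h'(y),\,1,\,0\bigr)&\text{for }y\in(0,g(0)),\\
\bigl(h'(g(x))g'(x),\,g'(x),\,1\bigr)&\text{for }x\in(0,\infty).
\end{cases}
\]
Then $A\ge B\ge C\ge0$ everywhere. The map $g$ is a locally absolutely continuous increasing bijection from $[0,\infty)$ onto $[g(0),\infty)$, and $(h\circ g)'=(h'\circ g)g'$ outside a countable set. Homogeneity of $H_m$ and the substitution $y=g(x)$ give
\begin{align*}
\int H_m(B,C)&=H_m(g(0),0)+\int_0^\infty H_m(g',1)\,dx=I_m(g),\\
\int H_m(A,B)&=H_m(h(0),0)+\int_0^{g(0)}H_m(h',1)\,dy+\int_{g(0)}^\infty H_m(h',1)\,dy=I_m(h),\\
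\int H_m(A,C)&=H_m\bigl(h(g(0)),0\bigr)+\int_0^\infty H_m\bigl((h\circ g)',1\bigr)\,dx=I_m(h\circ g).
\end{align*}
Apply \eqref{eq:criterion} pointwise and then Minkowski's inequality in $L^p$. This yields
\[
I_m(h\circ g)^{1/p}\le I_m(g)^{1/p}+I_m(h)^{1/p}.
\]
By \eqref{eq:compose} and Lemma~\ref{lem:representation}, the directed quantity $\bigl(\int D_\eta\,dm\bigr)^{1/p}$ satisfies the triangle inequality along $P,Q,S$. The same argument applies along $S,Q,P$. Minkowski's inequality for vectors with two entries combines these into (R3) for $b_m$.
\end{proof}

\subsection{Minimality and its consequences}

We need the following result, stated in our notation.

\begin{theorem}[Mu, Pomatto, Strack, and Tamuz {\cite[Theorem~2]{mu2021}}]\label{thm:mpst}
Let $D(P,Q)\in[0,\infty]$ be defined for pairs on Polish spaces. Suppose that $D$ vanishes when $P=Q$, is additive over products, does not increase under measurable maps, and is finite on bounded pairs. Then there are finite Borel measures $m',m''$ on $[1/2,\infty]$ such that, for every bounded pair,
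\[
D(P,Q)=\int D_\eta(P\|Q)\,m'(d\eta)+\int D_\eta(Q\|P)\,m''(d\eta).
\]
\end{theorem}

An additive budget meets these hypotheses by Lemma~\ref{lem:coins}(iii), under either (R3) or (R3$'$). Since it is symmetric, it has the form \eqref{eq:full-mixture} with $\bar m=(m'+m'')/2$.

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
We first show that
\begin{equation}\label{eq:Hp}
H_{m_p}(A,B)=(A^{1/p}-B^{1/p})^p\qquad(A\ge B\ge0).
\end{equation}
This is clear for $p=1$. For $p>1$, homogeneity and continuity reduce it to $A=1$ and $B=\theta^p$ with $0<\theta<1$. At $\eta=1/(1-x^p)$ we have $\beta_\eta=x^{-p}$. The derivative of $(1/x-1)^{p-1}$ is $-(p-1)(1-x)^{p-2}x^{-p}$, so
\begin{align*}
H_{m_p}(1,\theta^p)&=(p-1)\int_\theta^1\Bigl(1-\frac{\theta^p}{x^p}\Bigr)(1-x)^{p-2}\,dx\\
&=(1-\theta)^{p-1}-\theta^p(1/\theta-1)^{p-1}=(1-\theta)^p .
\end{align*}
Thus \eqref{eq:criterion} holds with equality. Since $m_p$ is a probability measure, Theorem~\ref{thm:mixtures} shows that $E_p$ is an additive $p$-budget of scale one.

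Now let $b$ be an additive $p$-budget, with $\bar m$ and $m$ as in Lemma~\ref{lem:limits}. Let $c=\kappa(b)$ under (R3), and $c=2^{-p}\kappa(b)$ under (R3$'$). By Theorem~\ref{thm:minimal}, and by \eqref{eq:Z-var} with $R$ the point mass at $1$,
\[
b\bigl(\Bern(e^{-nB}),\Bern(e^{-nA})\bigr)\ge c\,n\,(A^{1/p}-B^{1/p})^p\qquad(A\ge B>0).
\]
Equations \eqref{eq:coin-limit} and \eqref{eq:Hp}, together with continuity at $B=0$, give
\begin{equation}\label{eq:H-lower}
H_m(A,B)\ge c\,H_{m_p}(A,B)\qquad(A\ge B\ge0).
\end{equation}
By \eqref{eq:I}, $I_m(g)\ge cI_{m_p}(g)$ for every $g\in\mathcal G$. Applying Lemma~\ref{lem:representation} in both directions gives $b\ge b_m\ge cE_p$ on simple pairs. Lemma~\ref{lem:approx} extends $b\ge cE_p$ to all pairs.
\end{proof}

\begin{remark}
At $p=2$, \eqref{eq:I} and \eqref{eq:Hp} give $I_{m_2}(g)=g(0)+\int_0^\infty(\sqrt{g'}-1)^2\,dx$. The transform $g\mapsto\sqrt{g'}-1$ is known from the geometry of diffeomorphisms of the line, where it flattens the homogeneous Sobolev metric of order one \cite{bauer2014}.
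\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
For the pair $(N(0,1),N(1,1))$, both directed divergences equal $\eta/2$. So $E_1$ is infinite on this pair, and for $p>1$ its cost under $E_p$ is
\[
(p-1)\int_0^1\frac{(1-x)^{p-2}}{1-x^p}\,dx .
\]
Since $1-x^p\sim p(1-x)$ as $x\uparrow1$, this is finite exactly when $p>2$. In that case $E_p$ is the required budget. If $p\le2$ and an additive $p$-budget is positive on $\RR_1$, then its scale is positive by Proposition~\ref{prop:positive}. Theorem~\ref{thm:additive} makes it infinite on the Gaussian pair, under either group rule.

For the second part, Theorems~\ref{thm:minimal} and~\ref{thm:additive} identify the two minimizers. Both directed divergences of $\RR_t$ are equal. They satisfy $D_\eta\le t$ and
\[
(\eta-1)D_\eta=\log\frac{\cosh((\eta-\frac12)t)}{\cosh(t/2)}=\int_{t/2}^{(\eta-1/2)t}\tanh y\,dy .
\]
The bounds $y-y^3/3\le\tanh y\le y$ give
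\[
\frac{t^2}2\Bigl(1-\frac{\eta^2t^2}3\Bigr)\le\frac{D_\eta}\eta\le\frac{t^2}2 .
\]
In particular, $\rho(\RR_t)=t^2/2+O(t^4)$. For $t\le1/2$, split the integral \eqref{eq:E2} at $\eta=1/t$. We have
\[
\int_1^{1/t}\frac{d\eta}{\sqrt{\eta(\eta-1)}}=\log\frac1t+O(1),
\qquad
\int_1^{1/t}\frac{\eta^2\,d\eta}{\sqrt{\eta(\eta-1)}}=O(t^{-2}),
\]
so the first part is $(t^2/2)\log(1/t)+O(t^2)$. The second part is at most $\sqrt2\,t\int_{1/t}^\infty\eta^{-2}\,d\eta=\sqrt2\,t^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:br}]
By Theorem~\ref{thm:additive}, $\eBR=E_1$ is an additive $1$-budget of scale one, and any other such budget $b$ satisfies $b\ge\eBR$. Both are therefore infinite on unbounded pairs, and it remains to compare them on bounded pairs.

Take $\bar m$ and $m$ as in Lemma~\ref{lem:limits}. By \eqref{eq:H-lower} with $B=1$ and dominated convergence,
\[
1\le\lim_{A\downarrow1}\int\frac{(A-\beta_\eta)_+}{A-1}\,m(d\eta)=\bar m(\{\infty\}).
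\]
Since $1=\kappa(b)=\bar m((1,\infty])+\frac12\bar m(\{1\})$, we obtain $\bar m(\{\infty\})=1$ and $\bar m([1,\infty))=0$. Thus $b=\eBR+J$ on bounded pairs, where $J$ is the contribution of the orders in $[1/2,1)$.

Let $P_i=\Bern(\sigma(i/N))$ for $0\le i\le N$. Then $\eBR(P_{i-1},P_i)=1/N$ and $\eBR(P_0,P_N)=1$. For $\eta<1$, monotonicity in the order gives
\[
D_\eta(P_{i-1}\|P_i)+D_\eta(P_i\|P_{i-1})\le\KL(P_{i-1}\|P_i)+\KL(P_i\|P_{i-1})
=\frac{\sigma(\frac iN)-\sigma(\frac{i-1}N)}{N}\le\frac1{4N^2}.
\]
By (R3) with $p=1$,
\[
1+J(P_0,P_N)\le\sum_{i=1}^Nb(P_{i-1},P_i)\le1+\frac{\bar m([1/2,1))}{4N}.
\]
The endpoints do not depend on $N$, so $J(\Bern(1/2),\Bern(\sigma(1)))=0$. Every R\'enyi divergence of positive order between these two distributions is positive. Hence $\bar m([1/2,1))=0$ and $b=\eBR$.
\end{proof}

\end{document}
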